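# Long-Term Fairness with Sampled States

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin, Raab, Liu and Liu (2023) treat long-term fairness as constrained reinforcement learning in which the state is the distribution of a population. Their $\tilde O(\sqrt K)$ bounds on regret and distortion over $K$ episodes assume a linear MDP and exactly observed states. We study how far these assumptions can be relaxed when individuals respond to their own decisions through an arbitrary unknown Markov kernel on a finite type space of any size. We fix the horizon $H\ge3$ and the initial state, and take loss and disparity to be Lipschitz in the confusion table.

With exact states, linearity is unnecessary: threshold classifiers attain $\tilde O(\sqrt K)$, and monotone randomized classifiers attain polylogarithmic bounds. If each state is seen only through $N$ fresh samples, the minimax rate for threshold classifiers is
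$$\tilde\Theta\big(K^{1-1/(H-1)}+K(NK)^{-1/(H+1)}\big).$$
The first term does not decrease with $N$. The hard instances can also be presented as linear MDPs satisfying the remaining assumptions of Yin et al., so even in that class no sample size restores their guarantee. Classifiers that need not be monotone in the score do better: their minimax rate is $\tilde\Theta(K^{2/3}N^{-1/3})$ for $N\le\sqrt K$.

## 1 Introduction

A lender or admissions office that wants to improve a population over time must learn how the population reacts to its decisions. Yin et al. (2023) model this by making the population distribution the state and the classifier the action. Their algorithm, L-UCBFair, has $\tilde O(H^2\sqrt{d^3K})$ regret (excess loss) and distortion (excess disparity) in a $d$-dimensional linear MDP. In their experiments, the actions are group-specific score thresholds.

They point out two idealizations. Realistic dynamics are not linear in any tractable dimension, and real distributions must be estimated from samples. They regard the second as harmless, since the estimation error vanishes as the sample grows.

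Our primary contribution is a lower bound showing that **the cost of sampling does not vanish uniformly, however large the sample**. It holds even though the initial state is known, the dynamics are deterministic, and a fixed sequence of thresholds is optimal among all classifiers. We match it up to logarithmic factors.

Our secondary contributions are 1) to show that, with exact states, independent individual responses can replace the linear MDP assumption, and 2) to quantify what is gained by sometimes preferring a lower score to a higher one. With $m=H-1\ge2$, the bounds on the larger of expected regret and expected distortion are as follows.

| Classifiers | Exact states | $N$ samples per step |
|---|---|---|
| Thresholds | $\tilde O(\sqrt K)$ | $\tilde\Theta\big(K^{1-1/m}+K(NK)^{-1/(m+2)}\big)$ |
| Monotone | $O(\log^{2m-1}K)$ | $\Omega\big(K(NK)^{-1/(m+2)}\big)$, tight for $N\le K^{2/m}$ |
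| Unrestricted | $O(\log^{2m-1}K)$ | $\Omega(K^{2/3}N^{-1/3})$, tight for $N\le\sqrt K$ |

The lower bounds have absolute constants. The upper bounds are for a fixed initial state, horizon and number of groups, and tightness is up to logarithmic factors.

These rates say how large a sample is needed for $\tilde O(\sqrt K)$ guarantees. With unrestricted classifiers, $N=\tilde\Theta(\sqrt K)$ is necessary and sufficient. With monotone classifiers, $N=\tilde\Omega(K^{m/2})$ is necessary. With thresholds and $H\ge4$, no finite $N$ suffices.

### 1.1 Related Work

**Dynamics of Fairness.** Individual responses to decisions are modelled by Liu et al. (2018), Zhang et al. (2020) and Wen et al. (2021). We allow arbitrary Markov responses, but not the interaction between individuals in the replicator model of Raab and Liu (2021). Valdrighi et al. (2026) study missing labels; our samples include all labels. Monotonicity in the score is an analogue of the meritocratic requirement of Joseph et al. (2016).

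**Safe and Mean-Field Reinforcement Learning.** Guarantees for constrained linear MDPs, from Ghosh et al. (2022) to the Slater-free bounds of Yu et al. (2026), assume that the state is observed. Pásztor et al. (2021) bound mean-field regret through the complexity of a model class. Golowich et al. (2024) control population distributions with known transition matrices.

**Restricted Feedback.** The closest lower bounds are those of Zhuo et al. (2026) and Guo et al. (2023). The former show that exponential dependence on the horizon is necessary when only an episode's total reward is observed. The latter give a combination lock that resists any number of observations per step, because its latent states have identical observation laws. In both, the learner would gain nothing from knowing the law of its feedback at the hidden steps. In our lock, exact states make learning easy, and every individual attribute is visible in the sample. Guo et al. also show that distinguishable latent states can be learned from roughly $\sqrt O$ samples on $O$ observations, which is consistent with the size of our type space.

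**Borrowed Techniques.** Our lock combines combination locks (Krishnamurthy et al., 2016), random decoders (Sekhari et al., 2021) and the birthday obstruction to uniformity testing (Paninski, 2008). The exponent $(m+1)/(m+2)$ is that of Lipschitz bandits (Kleinberg et al., 2008), and our sampled threshold algorithm is such a bandit in a learned metric. The other algorithms adapt sparse grids (Smolyak, 1963), range trees (Bentley, 1980) and iterative sparse Fourier recovery (Indyk and Kapralov, 2014).

## 2 Problem Formulation

An individual has a type $z$ in a finite set $\mathcal Z$. The type determines a group $G\in[n]$, a label $Y\in\{-1,1\}$ and a score $X\in[J]$, and may include other attributes. None of our upper bounds depends on $|\mathcal Z|$ or $J$. Throughout, $m=H-1\ge2$.

**State and Action.** A state $s$ is a distribution on $\mathcal Z$, written as a row vector. Its unnormalized restriction to group $g$ is $s^g$. A classifier $a:[J]\times[n]\to[0,1]$ gives the probability of the decision $\hat Y=1$. It is *monotone* if it is nondecreasing in the score within each group. It is a *threshold* classifier if $a(x,g)=\mathbb 1\{x\ge t^g\}$ for some $t^g\in[J+1]$.

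**Dynamics.** An individual of type $z$ who receives decision $\hat y$ at step $h$ draws a new type, in the same group, from an unknown kernel $T_h(\cdot\mid z,\hat y)$. Thus $s_{h+1}=s_hP_h(a_h)$, where
$$P_h(a)(z,\cdot)=a(z)\,T_h(\cdot\mid z,1)+(1-a(z))\,T_h(\cdot\mid z,-1).$$
The stochastic matrix $P_h(a)$ is affine in $a$. Every episode starts from the same $s_1$.

**Loss and Disparity.** The *confusion table* $\Gamma_h\in\mathbb R^{4n}$ lists the probabilities $\Pr(G=g,Y=y,\hat Y=\hat y)$ at step $h$.

**Assumption 2.1.** The loss and disparity at each step are known functions from $\mathbb R^{4n}$ to $[0,1]$, evaluated at $\Gamma_h$, and are $\ell$-Lipschitz in the $\ell_1$ norm.

This covers zero-one loss and, for fixed group sizes, demographic parity and qualification rate disparity. For $\mathbf a=(a_1,\dots,a_H)$, let $\mathscr L(\mathbf a)$ and $\mathscr D(\mathbf a)$ be the episode totals. The benchmark is
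$$\mathscr L^\star=\min_\pi\ \mathbb E_{\mathbf t\sim\pi}\mathscr L(\mathbf t)\quad\text{subject to}\quad\mathbb E_{\mathbf t\sim\pi}\mathscr D(\mathbf t)\le c,$$
where $\pi$ ranges over distributions on threshold sequences. We assume that this problem is feasible. Since the dynamics are deterministic, feedback policies do no better.

**The Online Setting.** Before choosing $a_h$, the learner sees either $s_h$ itself (*exact states*) or $N$ fresh independent types drawn from $s_h$ (*sampled states*). Individuals are not tracked between steps. Let $\mathscr L^k$ and $\mathscr D^k$ be the expected totals in episode $k$, given the past. Define
$$\operatorname{Regret}(K)=\sum_{k=1}^K(\mathscr L^k-\mathscr L^\star),\qquad \operatorname{Distortion}(K)=\max\Big[0,\sum_{k=1}^K(\mathscr D^k-c)\Big].$$
A learner *achieves* $B$ if both have expectation at most $B$ on every instance. We write $\Lambda=\log(eK)$, and $C$ for constants that depend only on $H$, $n$ and $\ell$.

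## 3 Algorithms and Analysis

Our algorithms are statistical benchmarks, and we make no claim about running time. Each stops after $K$ episodes, even if a phase is unfinished. They share an optimistic planning step (cf. Efroni et al., 2020) and a dyadic decomposition.

**Lemma 3.1 (Planning).** Suppose that estimated tables satisfy $\sum_h\|\hat\Gamma_h(\mathbf t)-\Gamma_h(\mathbf t)\|_1\le e(\mathbf t)$ for all threshold sequences $\mathbf t$. Let $\hat{\mathscr L},\hat{\mathscr D}$ be the plug-in totals. Let $\pi$ minimize $\mathbb E_\pi[\hat{\mathscr L}-\ell e]$ subject to $\mathbb E_\pi[\hat{\mathscr D}-\ell e]\le c$. Then $\mathbb E_\pi\mathscr L-\mathscr L^\star$ and $\mathbb E_\pi\mathscr D-c$ are at most $2\ell\,\mathbb E_\pi e$. One can choose $\pi$ with at most two support points.

Let $\tau:[J+1]\to\{0,\dots,R\}$ be nondecreasing with $\tau(1)=0$, and let $2^\lambda>R$. For $0\le j\le\lambda$, let $t^{(j)}$ be the least $t'$ with $\lfloor\tau(t')/2^j\rfloor=\lfloor\tau(t)/2^j\rfloor$. Then $1=t^{(\lambda)}\le\dots\le t^{(0)}\le t$, and $\tau(t^{(0)})=\tau(t)$.

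**Lemma 3.2 (Dyadic blocks).** For $j<\lambda$, let $\mathcal B_j$ be the set of nonempty score intervals of the form $I_j(t)=[t^{(j+1)},t^{(j)})$. The members of each $\mathcal B_j$ are disjoint, $\sum_j|\mathcal B_j|\le2R$, and
$$\mathbb 1\{x\ge t^{(0)}\}=1-\sum_{j<\lambda}\mathbb 1\{x\in I_j(t)\}.$$

### 3.1 Exact States

**Explicit Construction.** Fix an accuracy $\eta\le1$ and put $\lambda=\lceil\log_2(2^m/\eta)\rceil$. For each group $g$, we grow a tree of signed vectors with root $s_1^g$ at depth 1. For a node $f$ at depth $h\le m$, apply Lemma 3.2 to
$$\tau(t)=\lfloor|f|(X<t)/\eta\rfloor.$$
The children of $f$ are $fP_h(1)$ and, for each block $[t',t'')$, the vector $f(P_h(t'')-P_h(t'))$. Here $P_h(t)$ refers to threshold $t$.

A node at depth $h$ is a signed sum of at most $2^{h-1}$ vectors $s_h^g(\mathbf t)$ with known $\mathbf t$. It can therefore be computed from that many *queries*, each of which deploys one threshold sequence.

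**Theorem 3.3.** With exact states, a threshold learner achieves $C\sqrt K\Lambda^{m-1}$, and a monotone learner achieves $C\Lambda^{2m-1}$.

### 3.2 Sampled States and Thresholds

**Calibration.** Given $\epsilon$, put $u=\lceil1/\epsilon\rceil$ and $R=2^mu$. Consider the $2^m$ sequences that, at each step $h\le m$, either accept everyone or reject everyone. Deploy each until it has produced $u$ samples at every step. Let $\tau_h(t)$ count the scores below $t$ among the $R$ pooled samples from step $h$.

**Explicit Construction.** Take $\epsilon=\max\{K^{-1/m},(NK)^{-1/(m+2)}\}$. Calibrate, set the calibration samples aside, and play one arbitrary threshold sequence. The *key* of $\mathbf t$ for group $g$ is
$$(\tau_1(t_1^g),\dots,\tau_m(t_m^g))\in\{0,\dots,R\}^m.$$
To estimate group $g$'s part of $\Gamma_h(\mathbf t)$, find the nearest key already played for that group. Let $D^g$ be its $\ell_\infty$ distance and $r^g$ its number of plays. Apply the threshold $(t_h^g)^{(0)}$, defined from $\tau_h$, to the step-$h$ samples of those plays. In each episode, plan by Lemma 3.1 with
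$$e(\mathbf t)=C\sum_g\Big(\frac{D^g+\Lambda}{u}+\sqrt{\frac{\Lambda}{Nr^g}}\Big).\tag{1}$$

**Theorem 3.4.** With sampled states, this threshold learner achieves $C\Lambda K\max\{K^{-1/m},(NK)^{-1/(m+2)}\}$.

### 3.3 Sampled States and Unrestricted Classifiers

A non-monotone classifier can test many blocks at once by accepting or rejecting each at random. The confusion table is then a polynomial in the random signs, with coefficients of bounded $\ell_1$ norm. Appendix A.4 recovers these coefficients and then commits to a threshold policy.

**Theorem 3.5.** With sampled states, an unrestricted learner achieves $C\Lambda^{H+1}(K^{2/3}N^{-1/3}+\sqrt K)$.

## 4 Hard Environments

### 4.1 Setting

There are two groups of equal size. At every step, scores are uniform on $[2L]$ within each group. We write a score as a *bin* $V\in[L]$ and a *side* $\sigma\in\{-1,1\}$, with $X=2V$ if $\sigma=1$ and $X=2V-1$ otherwise. Types include a step counter, so the kernels are time-invariant. Put
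$$p(x)=\frac38+\frac{x-1}{4(2L-1)}.$$
At steps $h\le m$, each label is drawn afresh with $\Pr(Y=1\mid X)=p(X)$. Members of group 2 are redrawn independently at each step, with label probability $p(X)+\frac14$ at step $H$.

At step $H$, a member of group 1 has a fresh score and no extra attributes. Their label probability is $p(X)+\xi$, where $\xi\in[-\frac18,\frac18]$ is a function of their type and decision at step $m$. The final state is thus determined by $\delta(\mathbf a)=\mathbb E\xi$.

In every reachable state, qualification is strictly increasing in the score within each group. This is the well-behaved feature assumption of Yin et al.

The loss is $\Pr(Y=-1)$. The disparity is their qualification rate disparity $\frac12(q_1-q_2)^2$, where $q_g=\Pr(Y=1\mid G=g)$. We may take $\ell=2$. In both environments below, thresholds attain $\delta^\star=\max_{\mathbf a}\delta(\mathbf a)$, the maximum over all classifiers.

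For a classifier on group 1, define
$$\alpha_i(a)=\mathbb E[\sigma\hat Y\mid V=i]=a(2i)-a(2i-1),\qquad \bar\alpha_i(a)=\mathbb E[\hat Y\mid V=i]=a(2i)+a(2i-1)-1.$$
Note that $|\alpha_i|+|\bar\alpha_i|\le1$.

### 4.2 The Lock

The unknown parameters are $v\in[L]^m$ and sign functions $\kappa_2,\dots,\kappa_m:[M]\to\{-1,1\}$, where $M=16m(NK)^2$. Set $\kappa_1\equiv1$.

At step $h\le m$, a member of group 1 carries a visible tag $(\iota,U)\in[M]\times\{-1,1\}$. It encodes the bit $b=U\kappa_h(\iota)$. Initially $\iota$ is uniform and $U=1$. For $h<m$, the transition is:

1. Set $V'=V-v_h+v_{h+1}\pmod L$, and draw $\sigma'$ and $\iota'$ uniformly.
2. Set $b'=b\sigma\hat Y$ if $V=v_h$. Otherwise draw $b'$ uniformly.
3. Set $U'=b'\kappa_{h+1}(\iota')$.

At step $m$, set $\xi=\frac18\mathbb 1\{V=v_m\}\,b\sigma\hat Y$.

Given $V$, the bit $b$ is independent of $(\sigma,\hat Y)$. By induction, $\mathbb E[b\mid V=v_h]=\prod_{i<h}\alpha_{v_i}(a_i)$ at step $h$. Hence
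$$\delta(\mathbf a)=\frac{A_v(\mathbf a)}{8L},\qquad A_v(\mathbf a)=\prod_{h=1}^m\alpha_{v_h}(a_h).\tag{2}$$
The thresholds $t_h=2v_h$ attain $\delta^\star=1/(8L)$. A tag occupies only $O(\log(HNK))$ bits.

### 4.3 The Consistency Test

The unknown parameter is $v\in[L]$. Members of group 1 are redrawn independently through step $m-1$. From step $m-1$ to step $m$, they keep their bin, record $(\sigma,\hat Y)$ as attributes, and draw a fresh side $\sigma'$. With $\hat Y'$ the decision at step $m$, set
$$\xi=\tfrac1{24}\hat Y\hat Y'\big(1+2\cdot\mathbb 1\{V=v\}\sigma\sigma'\big).$$
Writing $a=a_{m-1}$ and $a'=a_m$, conditional independence given $V$ yields
$$24L\,\delta(\mathbf a)=\sum_{i=1}^L\bar\alpha_i(a)\bar\alpha_i(a')+2\alpha_v(a)\alpha_v(a').\tag{3}$$
Splitting bin $v$ at both steps is rewarded, while splitting any other bin is penalized.

### 4.4 Linearity of Dynamics

Under thresholds, each $\alpha_i$ is 0 or 1. The lock therefore has just two reachable states at each step $h\ge2$. The *closed* state $s_h^0$, in which $\prod_{i<h}\alpha_{v_i}=0$, does not depend on $(v,\kappa)$. The *open* state $s_h^1$ differs from it. We regard $s_1$ as open.

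A learner with exact states can try one threshold at a time and find $v$ within $mL$ episodes. The same structure makes the lock a linear MDP with known features, as we verify in Appendix A.6.

## 5 Lower Bounds

The following results allow the learner to adapt within an episode, and to know everything except $v$ and $\kappa$. Every instance satisfies Slater's condition. The regret bounds remain valid for any larger budget $c$.

**Theorem 5.1.** Let $H\ge3$ and $N,K\ge1$, with sampled states. For every threshold learner, there is a lock on which expected regret and expected distortion are both at least
$$\frac K{1000}\max\big\{K^{-1/m},\,(NK)^{-1/(m+2)}\big\}.$$
For every monotone learner, there is a lock on which both are at least $K(NK)^{-1/(m+2)}/1000$.

The next result stays within the model of Yin et al. Their linear MDP assumption asks that transitions, rewards and utilities be linear in a known map $\phi(s,a)\in\mathbb R^d$. They also require $\phi$ to be $\rho$-Lipschitz in the action, and a policy with disparity at most $c-\gamma$.

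**Corollary 5.2.** Let $H\ge3$, $L\ge4$, $N\ge1$ and $K\le L^{H-1}/16$. There is a family of linear MDPs, whose actions select thresholds, with a common feature map and
$$d=2H(2L+1),\qquad\rho\le3L,\qquad\gamma\ge1/(200L).$$
On some member, any given learner with $N$ samples per step has expected regret and expected distortion at least $K/(200L)$.

At $K=\lfloor L^{H-1}/16\rfloor$, a bound of the form $B\sqrt K$ requires $B=\Omega(L^{(H-3)/2})$. So no choice of $N$ gives a guarantee $\tilde O(\operatorname{poly}(d,H,\rho,1/\gamma)\sqrt K)$. This does not contradict the theorem of Yin et al., which assumes exact states. Our family depends on $N$, and its feature map is not an average over individuals.

**Theorem 5.3.** Let $H\ge3$ and $N,K\ge1$, with sampled states. For every learner, there is a consistency test on which expected regret and expected distortion are both at least $K^{2/3}N^{-1/3}/30000$.

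**Concluding remarks.** Thresholds can be optimal for a decision maker who knows the dynamics and still be a poor way to learn them. For independently responding populations, the $\sqrt K$ guarantee survives the removal of linearity, but not the further removal of exact observation. We have not shown that the exact-state upper bounds are tight. The monotone rate for $N>K^{2/m}$ and the unrestricted rate for $N>\sqrt K$ also remain open.

## A Proofs

**Outline.** Sections A.1–A.4 prove the upper bounds, and A.5–A.7 prove the lower bounds. We repeatedly use that stochastic matrices contract $\ell_1$, and that for a signed vector $f$ and thresholds $t\le t'$,
$$\|f(P_h(t)-P_h(t'))\|_1\le2|f|(t\le X<t').\tag{4}$$
An episode contributes at most $H$ to regret or distortion. Events of probability $O(1/K)$ therefore cost $O(H)$ in expectation.

### A.1 Proof of Lemmas 3.1 and 3.2

For Lemma 3.1, Assumption 2.1 gives $\hat{\mathscr L}-\ell e\le\mathscr L\le\hat{\mathscr L}+\ell e$, and likewise for $\mathscr D$. The benchmark policy is thus feasible for the optimistic program, with objective at most $\mathscr L^\star$. Both bounds follow. A vertex of a simplex cut by one half-space has at most two nonzero coordinates.

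For Lemma 3.2, if $\lfloor\tau(t)/2^j\rfloor$ is even, then $I_j(t)$ is empty. If it equals $2i+1$, then $I_j(t)=\{x:\lfloor\tau(x)/2^j\rfloor=2i\}$. These sets are disjoint for distinct $i$, and there are at most $R/2^j$ of them. Finally, the intervals $I_j(t)$, $j<\lambda$, partition $[1,t^{(0)})$. ∎

### A.2 Proof of Theorem 3.3

**Size of the tree.** By (4), a child has at most twice the norm of its parent. Nodes at depths $h\le m$ therefore have norm at most $2^{m-1}$, so our choice of $\lambda$ is valid.

By Lemma 3.2 and (4), a node $f$ has at most $1+2\|f\|_1/\eta$ children, of total norm at most $(1+2\lambda)\|f\|_1$. The total norm at depth $h$ is thus at most $(1+2\lambda)^{h-1}$. The number of nodes grows from depth $h$ to $h+1$ by at most $2(1+2\lambda)^{h-1}/\eta$. Building all the trees takes at most $C\lambda^{m-1}/\eta$ queries.

**Accuracy.** For a node $f$ and any threshold $t$, we have $|f|(t^{(0)}\le X<t)<\eta$. By (4), $fP_h(t)$ is within $2\eta$ of
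$$fP_h(t^{(0)})=fP_h(1)+\sum_{j<\lambda}f\big(P_h(t^{(j)})-P_h(t^{(j+1)})\big),$$
which is a sum of at most $1+\lambda$ children of $f$.

Given $\mathbf t$, start from $\hat s_1^g=s_1^g$ and make this replacement for every node at every step. Then $\hat s_h^g$ is a sum of at most $(1+\lambda)^{h-1}$ nodes, and
$$\|\hat s_{h+1}^g-s_{h+1}^g\|_1\le\|\hat s_h^g-s_h^g\|_1+2\eta(1+\lambda)^{h-1}.$$
All tables are thus known to accuracy $C\eta\lambda^{m-1}$, uniformly in $\mathbf t$. Take $\eta=K^{-1/2}$, build the trees, and then apply Lemma 3.1. This proves the first claim.

**Monotone learner.** In phase $i=1,\dots,\lceil\log_2K\rceil$, build the trees with $\eta=2^{-i}$. Meanwhile, draw actions from the policy $\pi$ planned after phase $i-1$, using an arbitrary point mass in phase 1. Its excess loss and disparity per episode are at most $C\Lambda^{m-1}2^{-i}$. Some support point $\mathbf t^\circ$ has probability at least $\frac12$.

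To answer a query $\mathbf t$, let $\tilde a_h$ be the monotone classifier that mixes $t_h^\circ$ and $t_h$ with weights $1-1/K$ and $1/K$. Then
$$P_h(t_h)=K\,P_h(\tilde a_h)-(K-1)P_h(t_h^\circ).$$
Expanding the product shows that the answer is a known linear combination of the states under $2^m$ sequences, each of which uses $\tilde a_h$ or $t_h^\circ$ at step $h$. Whenever $\mathbf t^\circ$ is drawn, play the next required sequence instead. This changes the episode totals by at most $C/K$, for a total cost of $C$.

Phase $i$ has expected length at most $C\Lambda^{m-1}2^i$, and so has expected cost at most $C\Lambda^{2m-2}$. After the last phase, each episode costs at most $C\Lambda^{m-1}/K$. Summing over phases proves the second claim. ∎

### A.3 Proof of Theorem 3.4

**Lemma A.1 (Calibration).** Suppose $K^{-1/2}\le\epsilon\le1$. Calibration takes at most $CK\epsilon$ episodes. With probability at least $1-1/K$, for all $g,h,\mathbf t,\mathbf t'$, the group-$g$ parts of $\Gamma_h(\mathbf t)$ and $\Gamma_h(\mathbf t')$ differ in $\ell_1$ by at most
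$$\frac Cu\Big(\Lambda+\max_{i\le h}|\tau_i(t_i^g)-\tau_i(t_i'^g)|\Big).$$

*Proof.* Calibration takes at most $2^mu\le CK\epsilon$ episodes. Let $\nu_i$ be the sum of the step-$i$ states under the $2^m$ calibration sequences. Entrywise, $P_i(a)\le P_i(1)+P_i(J+1)$ for every $a$. Hence every reachable state satisfies $s_i\le\nu_i$.

Apply Lemma A.4 to each sequence and step, and add over sequences. With probability at least $1-1/K$, for all $i$ and $t\le t'$,
$$\nu_i(t\le X<t')\le\big(2(\tau_i(t')-\tau_i(t))+C\Lambda\big)/u.$$
Now telescope, using (4) and
$$s_{i+1}-s'_{i+1}=(s_i-s_i')P_i(t_i)+s_i'\big(P_i(t_i)-P_i(t_i')\big).$$
The map from $s_h$ to $\Gamma_h$ is also a stochastic matrix satisfying (4), which handles the last step. ∎

**Validity of (1).** Condition on a successful calibration. Fix a group, key, step, table entry, representative threshold $t^{(0)}$ and count $r$. The first $r$ plays of that key supply $Nr$ indicators. After subtracting conditional means, they form a bounded martingale difference sequence.

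There are at most $(eK)^C$ such choices. By Azuma's inequality, with probability at least $1-1/K$, all the averages deviate by at most $C\sqrt{\Lambda/(Nr)}$. By Lemma A.1, each conditional mean is within $C(D^g+\Lambda)/u$ of its target. So (1) is a valid error bound.

**Summation.** By Lemma 3.1, it remains to sum (1) along the sequences played. Fix a group.

For $2^j\le R$, the keys played in episodes with $D^g\ge2^j$ are pairwise at least $2^j$ apart. There are at most $(2R/2^j)^m$ of them. Since $m\ge2$,
$$\frac1u\sum_kD_k^g\le\frac1u\sum_{j:\,2^j\le R}2^j(2R/2^j)^m\le C\epsilon^{1-m}\le CK\epsilon.$$

The first play of a key contributes at most 1 to $\sum_k(r_k^g)^{-1/2}$. Its $i$-th play, for $i\ge2$, contributes $(i-1)^{-1/2}$. By Cauchy–Schwarz,
$$\sum_k\sqrt{\frac\Lambda{Nr_k^g}}\le3\sqrt{\frac{\Lambda(R+1)^mK}N}\le C\sqrt\Lambda\,K\epsilon,$$
because $\epsilon^{-m-2}\le NK$. The remaining terms sum to at most $C\Lambda K\epsilon$. ∎

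### A.4 Proof of Theorem 3.5

Take $\epsilon=\max\{K^{-1/2},(NK)^{-1/3}\}$ and $w=\lceil K\epsilon\rceil$. Then $1/w\le\epsilon$ and $1/(Nw)\le\epsilon^2$. Calibrate, and put $\lambda=\lceil\log_2(R+1)\rceil$. Let $\mathcal B_{i,j}$ be the blocks of $\tau_i$, and add the level $\mathcal B_{i,\lambda}=\{[J]\}$.

**Polynomial form.** Fix an entry $F$ of $\Gamma_h$. It involves only one group. Write that group's classifiers as $a_i=(1+\psi_i)/2$, and set $\psi_i(0)=1$. For each decision sequence $\hat y\in\{-1,1\}^h$, the contribution to $F$ is an average of
$$\prod_{i\le h}\frac{1+\hat y_i\psi_i(X_i)}2$$
over type paths, with nonnegative weights of total at most 1 that do not depend on $\psi$. Expanding the products gives
$$F=\sum_{x\in\{0,\dots,J\}^h}\omega(x)\prod_{i\le h}\psi_i(x_i),\qquad\|\omega\|_1\le2^H.$$

By Lemma 3.2, the threshold $t^{(0)}$ corresponds to $\psi=\mathbb 1_{\{0\}}+\mathbb 1_{[J]}-2\sum_j\mathbb 1_{I_j(t)}$. At such thresholds, $F$ is a combination of box masses $\omega(I_1\times\dots\times I_h)$, where each $I_i$ is a block or $\{0\}$. The absolute coefficients sum to at most $(2\lambda+2)^H$. It suffices to estimate these masses.

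**Recovery.** Fix levels $(j_1,\dots,j_H)$. In each episode, draw independent uniform signs $\zeta_{i,I}$ and use $\psi_i=\sum_{I\in\mathcal B_{i,j_i}}\zeta_{i,I}\mathbb 1_I$ on $[J]$, for every group. Then
$$F=\sum_{\mathbf I}f_{\mathbf I}\,\chi_{\mathbf I}(\zeta).$$
Here the $f_{\mathbf I}$ are the box masses at these levels, $\|f\|_1\le2^H$, and the $\chi_{\mathbf I}$ are distinct products of signs, hence orthonormal. The samples give an unbiased estimate $\hat F\in[0,1]$ with conditional variance at most $1/N$.

Start with $\hat f=0$. In each round, use $w$ new episodes to compute
$$\tilde f_{\mathbf I}=\hat f_{\mathbf I}+\frac1w\sum_{k=1}^w\chi_{\mathbf I}(\zeta^k)\Big(\hat F^k-\sum_{\mathbf I'}\hat f_{\mathbf I'}\chi_{\mathbf I'}(\zeta^k)\Big).$$
Then replace $\hat f$ by a point of the $\ell_1$ ball of radius $2^H$ that is nearest to $\tilde f$ in $\ell_\infty$.

Let $E=\|f-\hat f\|_\infty$ before the round. The vector $\tilde f$ is unbiased for $f$. The summands are bounded by $1+2^H$ and have second moment at most
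$$1/N+\|f-\hat f\|_2^2\le1/N+2^{H+1}E.$$
There are at most $(eK)^C$ coefficients over all rounds, levels and entries. By Bernstein's inequality, with probability at least $1-1/K$, in every round
$$\|\tilde f-f\|_\infty\le C\big(\sqrt{\Lambda(\epsilon^2+E\epsilon)}+\Lambda\epsilon\big)\le E/4+C\Lambda\epsilon.$$
Since $f$ lies in the ball, projection at most doubles this error. After $\lceil\log_2(2K)\rceil$ rounds, $E\le C\Lambda\epsilon$.

**Conclusion.** Running this procedure for all $(\lambda+1)^H$ choices of levels takes at most $C\Lambda^{H+1}K\epsilon$ episodes. Together with Lemma A.1, it determines every $\Gamma_h(\mathbf t)$ to accuracy $C\Lambda^{H+1}\epsilon$. Apply Lemma 3.1 for the remaining episodes. ∎

### A.5 Preparation for the Lower Bounds

In the setting of Section 4.1, define the *shortfall* $\mathrm{Sh}=\sum_k(\delta^\star-\delta(\mathbf a^k))$.

**Lemma A.2.** Let $c=\frac12(\frac14-\delta^\star)^2+\Delta/16$, with $\Delta>0$. Slater's condition holds with $\gamma=\Delta/16$. If $\mathbb E\,\mathrm{Sh}\ge\Delta K$, then expected regret and expected distortion are both at least $\Delta K/16$.

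*Proof.* The total loss is a constant minus $\delta/2$, so expected regret equals $\mathbb E\,\mathrm{Sh}/2$. The total disparity is $\frac12(\frac14-\delta)^2$. By convexity and $\delta^\star\le\frac18$, it is at least $\frac12(\frac14-\delta^\star)^2+\frac18(\delta^\star-\delta)$. Expected distortion is therefore at least $\Delta K/8-\Delta K/16$. ∎

**Lemma A.3.** The KL divergence between single step-$H$ samples under $\delta$ and $\delta'$ is at most $3(\delta-\delta')^2$.

*Proof.* Only the labels of group 1 differ, and their Bernoulli parameters lie in $[\frac14,\frac34]$. Use $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$ and the group's weight $\frac12$. ∎

### A.6 Proof of Theorem 5.1 and Corollary 5.2

We first prove the following claim.

**Claim.** Let $L\ge4$. Suppose that either

(i) the learner is monotone and $L^{m+2}\ge16NK$, or

(ii) the learner uses thresholds and $L^m\ge16K$.

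Then on some lock, with $\Delta=3/(32L)$ in Lemma A.2, expected regret and expected distortion are at least $K/(200L)$.

**The tags reveal almost nothing.** Fix $v$ and draw all values $\kappa_h(\iota)$, $2\le h\le m$, independently and uniformly. Let $\mathbb Q_v$ be the resulting law of the transcript, including the learner's randomness. Let $\mathbb P_v$ be the law in a modified experiment, in which samples at steps $2,\dots,m$ come from the closed states and samples at step $H$ follow (2).

Generate $\kappa_h(\iota)$ only when $\iota$ is first sampled at step $h$. The joint law of $(G,V,\sigma,\iota,Y)$ at steps $h\le m$ does not depend on $v$, $\kappa$ or the actions. The conditional law of $b$, and the state at step $H$, do not depend on $\kappa$.

For a new index, $\kappa_h(\iota)$ is therefore a uniform sign independent of $b$ and of everything seen so far. The same is then true of $U=b\kappa_h(\iota)$. We can thus couple $\mathbb Q_v$ and $\mathbb P_v$ until an index repeats at the same step. At most $NK$ indices are drawn per step, so
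$$\mathrm{TV}(\mathbb Q_v,\mathbb P_v)\le m(NK)^2/M=1/16.$$

**Some combination is rarely tried.** Let $\mathbb P_0$ be the law when all samples at steps $h\ge2$ come from closed states. It does not depend on $v$. Put $S_v=\sum_kA_v(\mathbf a^k)$.

A monotone classifier has $\alpha_i\ge0$ and $\sum_i\alpha_i\le1$. Hence $A_v\ge0$ and $\sum_vA_v\le1$. We can therefore fix $v$ with
$$\mathbb E_0S_v\le K/L^m\le K/16.$$

In case (i), Lemma A.3, the chain rule and $A_v^2\le A_v$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\frac{3N}{64L^2}\,\mathbb E_0S_v\le\frac{NK}{16L^{m+2}}\le\frac1{256}.$$
Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_v)\le1/16$.

In case (ii), $A_v\in\{0,1\}$, and the two experiments agree until $A_v=1$ occurs. Hence
$$\mathrm{TV}(\mathbb P_0,\mathbb P_v)\le\mathbb P_0(S_v\ge1)\le K/L^m\le1/16.$$
This bound does not involve $N$.

**Proof of the claim.** Since $0\le S_v\le K$, in both cases $\mathbb E_{\mathbb Q_v}S_v\le3K/16\le K/4$. The same bound holds for some fixed $\kappa$. By (2),
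$$\mathbb E\,\mathrm{Sh}=\frac{K-\mathbb ES_v}{8L}\ge\frac{3K}{32L}.$$
Lemma A.2 gives the lower bound $3K/(512L)\ge K/(200L)$. ∎

**Theorem 5.1.** For thresholds, let $\epsilon=\max\{K^{-1/m},(NK)^{-1/(m+2)}\}$. For monotone learners, let $\epsilon=(NK)^{-1/(m+2)}$. Take $L=\lceil4/\epsilon\rceil\le5/\epsilon$. One of (i) and (ii) holds, and $K/(200L)\ge K\epsilon/1000$. ∎

**Corollary 5.2.** Let the state space consist of all states that thresholds can reach in any lock with the given parameters. From an exact state $s$, one can read the step $h$ and a bit $o$, which is 0 precisely when $s=s_h^0$. For group 1's threshold $t\in[2L+1]$, let $\phi(s,t)$ be the basis vector indexed by $(h,o,t)$. This map has dimension $2H(2L+1)$ and does not depend on $(v,\kappa)$.

For a given lock and $h\le m$, send $(s,t)$ to that lock's open state $s_{h+1}^1$ if $o=1$ and $t=2v_h$. Otherwise send it to $s_{h+1}^0$. After step $H$, return to $s_1$. This agrees with Section 4.2 on every state that the lock reaches.

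The transition depends only on $(h,o,t)$, and loss and disparity depend only on $(h,o)$. All three are therefore linear in $\phi$. Also, $\|\phi\|_2\le1$, and the reward and utility vectors and the vector of total transition masses have norm at most $\sqrt d$.

For a continuous action $(x_1,x_2)\in[0,1]^2$, obtain group $g$'s threshold by unbiased random rounding of $1+2Lx_g$ to an adjacent integer, using one coin for the whole group. Averaging $\phi$ over this coin preserves linearity and gives Lipschitz constant $2\sqrt2L\le3L$.

A learner in this MDP is a randomized threshold learner, so case (ii) of the claim applies. Its Slater gap is $3/(512L)\ge1/(200L)$. ∎

### A.7 Proof of Theorem 5.3

Take $L=\lceil16(NK)^{1/3}\rceil$, and put $A_i=|\alpha_i(a)\alpha_i(a')|\in[0,1]$. We have
$$\bar\alpha_i(a)\bar\alpha_i(a')\le(1-|\alpha_i(a)|)(1-|\alpha_i(a')|)\le1-A_i.$$
By (3), $24L\delta\le L+A_v-\sum_{i\ne v}A_i$. Using the threshold $2v$ at both steps gives $24L\delta=L+1$, so it is optimal. With $S_i$ the sum of $A_i$ over all episodes,
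$$24L\cdot\mathrm{Sh}\ge(K-S_v)+\sum_{i\ne v}S_i.\tag{5}$$
Both terms on the right are nonnegative.

Let $\mathbb P_v$ be the law of the transcript. Let $\mathbb P_0$ be its law when the term involving $v$ is removed from $\xi$. Only the step-$H$ samples have different conditional laws in the two experiments.

Stop the transcript in the first episode in which the running total of $\sum_iA_i$ reaches $2K$, just before that episode's step-$H$ sample. Let $S_i'$ be the sum of $A_i$ over the episodes completed before stopping, or over all episodes if stopping never occurs. Then $\sum_iS_i'\le2K$. Fix $v$ with $\mathbb E_0S_v'\le2K/L$.

The two values of $\delta$ differ by $A_v/(12L)$. By Lemma A.3, the stopped transcripts satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\frac N{48L^2}\,\mathbb E_0S_v'\le\frac{NK}{24L^3}.$$
Their total variation distance is therefore at most $\frac14$.

Let $\mathcal E$ be the event that stopping occurs or $S_v'\le K/2$. Markov's inequality gives $\mathbb P_0(\mathcal E)\ge1-4/L\ge\frac34$, so $\mathbb P_v(\mathcal E)\ge\frac12$.

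If stopping occurs, then $\sum_{i\ne v}S_i\ge2K-S_v\ge K$. Otherwise, on $\mathcal E$, we have $K-S_v\ge K/2$. By (5), $\mathbb E_v\mathrm{Sh}\ge K/(96L)$. Lemma A.2 with $\Delta=1/(96L)$, together with $L\le17(NK)^{1/3}$, completes the proof. ∎

### A.8 Preliminary Results

**Lemma A.4** (Vapnik's relative deviation bound; Anthony and Shawe-Taylor, 1993). Let $P_u$ be the empirical distribution of $u$ independent draws from a distribution $P$ on $\mathbb R$. With probability at least $1-\beta$, every interval $I$ satisfies
$$P(I)-P_u(I)\le\sqrt{\varepsilon P(I)},\qquad\varepsilon=\frac4u\log\frac{4(2u+1)^2}{\beta}.$$
In particular, $P(I)\le2P_u(I)+\varepsilon$.
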